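# A SHORT PROOF OF THE TRISPECTRAL CONTRAST THEOREM FOR CONVOLUTIVE MIXTURES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper gives a short proof of a theorem of Pesquet, Chen and Petropulu on the blind separation of prewhitened convolutive mixtures of independent, possibly non-i.i.d. sources. The theorem says that an integrated trispectral criterion reaches its upper bound exactly when the sources are separated up to one permutation and scalar all-pass filters. It requires that the source trispectra be square integrable on the slice of integration, and that at most one of them vanish at almost every point of it. The proof writes the distance to the bound as a sum of squares, then reads the permutation off at a single frequency.

## 1. INTRODUCTION

A convolutive mixture is an instantaneous mixture at each frequency, but separating the frequencies one by one may order the sources differently at each of them. Pesquet, Chen and Petropulu [1] showed that integrating a joint diagonalization criterion over a slice of the trispectrum enforces a common order. Their criterion extends JADE [2] and builds on the polyspectral method of Chen and Petropulu (see [3]). It was developed further in [4, 5]. Other cumulant and polyspectral criteria for dynamic mixtures appear in [6, 7].

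We reprove the main result of [1], its Proposition 1, without using the lemma that is stated there without proof. The argument needs neither Parseval's equality nor the impulse response of the global system.

The tools are familiar. Trading diagonal for off-diagonal energy by unitary invariance is classical in this subject [2, 8]. Polyspectral slices serve in [3] to keep the order of the sources consistent across frequencies. Permuting the rows of an invertible matrix to obtain a nonzero diagonal is a standard device, used for instance in [9]. The contribution here is the short route to the theorem obtained by combining them.

Section 2 fixes the model. Section 3 computes the distance from the criterion to its bound. Section 4 proves the theorem and some variants, and Section 5 compares the proof with the original one.

## 2. PROBLEM STATEMENT

As in [1], the $N$-dimensional observation is

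$$\mathbf x(n)=\sum_{k\in\mathbf Z}\mathbf h(n-k)\,\mathbf s(k)+\mathbf b(n),$$

under the following assumptions.

**A1.** The $N$ sources are mutually independent, white and of unit variance. Source $p$ has a trispectrum $\Gamma_p^4(\omega_1,\omega_2,\omega_3)$, the Fourier transform of $\mathrm{Cum}[s_p(n),s_p^*(n+\tau_1),s_p(n+\tau_2),s_p^*(n+\tau_3)]$.

**A2.** The $N\times N$ filter $\mathbf h$ is stable.

**A3.** Its frequency response $\mathbf H(\omega)$ is invertible at every frequency.

**A4.** The noise $\mathbf b$ is centered, stationary, Gaussian and independent of the sources, and its spectrum is known.

After prewhitening, the mixing system has a response $\mathbf W(\omega)$ that is unitary at each frequency. A candidate estimate is any measurable, $2\pi$-periodic function $\widehat{\mathbf W}(\omega)$ with unitary values. The global response

$$\mathbf U(\omega)\triangleq\widehat{\mathbf W}(\omega)^H\,\mathbf W(\omega),$$

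denoted by $\widetilde{\mathbf W}(\omega)$ in [1], is then unitary as well. A *type-II separation* means that

$$\mathbf U(\omega)=\mathbf P\,e^{\imath\Phi(\omega)},\tag{1}$$

where $\mathbf P$ is a permutation matrix independent of $\omega$, and $\Phi(\omega)$ is real and diagonal.

## 3. THE CRITERION AND ITS DISTANCE TO THE BOUND

Fix $(\omega_1,\omega_2,\omega_3)$ and abbreviate

$$a=-\omega_1-\omega_2-\omega_3,\qquad b=-\omega_1,\qquad \Gamma_p=\Gamma_p^4(\omega_1,\omega_2,\omega_3).$$

Cumulants are multilinear and additive over independent terms, and Gaussian noise has none of order four. The cross-trispectra of the prewhitened data are therefore given by the standard filtering formula (see [10], or Eq. (7) of [1]):

$$C_{iklm}=\sum_{p}\Gamma_p\,W_{ip}(a)\,W^*_{kp}(b)\,W_{lp}(\omega_2)\,W^*_{mp}(-\omega_3).\tag{2}$$

Let $\mathbf C_{lm}=(C_{iklm})_{i,k}$, and let $T_{iklm}$ be the $(i,k)$ entry of $\widehat{\mathbf W}(a)^H\mathbf C_{lm}\widehat{\mathbf W}(b)$. The criterion of [1] is the diagonal energy of these matrices:

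$$\mathcal I(\omega_1,\omega_2,\omega_3)\triangleq\sum_{i,l,m}|T_{iilm}|^2.$$

**Lemma 1.** *Under A1–A4,*

$$\sum_p|\Gamma_p|^2-\mathcal I(\omega_1,\omega_2,\omega_3)=\sum_p\sum_{i\ne k}\big|\Gamma_p\,U_{ip}(a)\,U_{kp}(b)\big|^2.\tag{3}$$

*Proof.* For fixed $(i,k)$, Eq. (2) gives

$$(T_{iklm})_{l,m}=\mathbf W(\omega_2)\;\mathrm{Diag}_p\big(\Gamma_p\,U_{ip}(a)\,U^*_{kp}(b)\big)\;\mathbf W(-\omega_3)^H.$$

Unitary factors preserve the Frobenius norm, so

$$\sum_{l,m}|T_{iklm}|^2=\sum_p\big|\Gamma_p\,U_{ip}(a)\,U_{kp}(b)\big|^2.$$

The sum over $i=k$ is $\mathcal I$. The sum over all $(i,k)$ is $\sum_p|\Gamma_p|^2$, because the columns of $\mathbf U$ have unit norm. Subtracting gives (3). □

## 4. THE CONTRAST PROPERTY

A slice is specified by a measurable function $\alpha_{\omega,\nu}\in[-2\pi,2\pi)$ of $(\omega,\nu)\in[0,2\pi)^2$. Put

$$\xi(\omega,\nu)=\Big(\omega,\frac{\nu+\alpha_{\omega,\nu}}2,\frac{\nu-\alpha_{\omega,\nu}}2\Big),\qquad \gamma_p(\omega,\nu)=\Gamma^4_p\big(\xi(\omega,\nu)\big),$$

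$$\bar{\mathcal I}\triangleq\int_0^{2\pi}\!\!\int_0^{2\pi}\mathcal I\big(\xi(\omega,\nu)\big)\,d\omega\,d\nu,\qquad \bar{\mathcal I}_{\max}\triangleq\sum_p\int_0^{2\pi}\!\!\int_0^{2\pi}|\gamma_p(\omega,\nu)|^2\,d\omega\,d\nu.$$

We assume the following.

**A5.** For almost every $(\omega,\nu)$, at most one of $\gamma_1(\omega,\nu),\dots,\gamma_N(\omega,\nu)$ is zero.

This is implied by Assumption A5 of [1], where the exceptional source is the same at all frequencies.

We also take $\bar{\mathcal I}_{\max}$ to be finite, as it is when the fourth-order source cumulants are absolutely summable. This condition is tacit in [1] and cannot be dropped: by (3), a constant $\mathbf U$ whose entries all have modulus $N^{-1/2}$ gives $\bar{\mathcal I}=\bar{\mathcal I}_{\max}/N$, which would attain an infinite bound.

### 4.1. Main results

**Proposition 1.** *Assume A1–A5 and $\bar{\mathcal I}_{\max}<\infty$. Then $\bar{\mathcal I}\le\bar{\mathcal I}_{\max}$, with equality if and only if (1) holds for almost every $\omega$. When $\mathbf U$ is continuous, as it is for stable filters, equality holds if and only if (1) holds for every $\omega$.*

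*Proof.* Integrating (3) gives

$$\bar{\mathcal I}_{\max}-\bar{\mathcal I}=\int_0^{2\pi}\!\!\int_0^{2\pi}\sum_p\sum_{i\ne k}\big|\gamma_p(\omega,\nu)\,U_{ip}(-\omega-\nu)\,U_{kp}(-\omega)\big|^2\,d\omega\,d\nu.\tag{4}$$

This is nonnegative. It is zero under (1), since each column of $\mathbf U$ is then confined to one fixed row.

Conversely, suppose that (4) is zero. By Fubini's theorem there is an $\omega_0$ such that, for almost every $\nu$, the condition in A5 holds at $(\omega_0,\nu)$ and

$$\gamma_p(\omega_0,\nu)\,U_{ip}(-\omega_0-\nu)\,U_{kp}(-\omega_0)=0\qquad\text{for all }p\text{ and all }i\ne k.\tag{5}$$

Some term in the expansion of $\det\mathbf U(-\omega_0)$ is nonzero. We may therefore renumber the rows of $\mathbf U$, once for all frequencies, so that $U_{pp}(-\omega_0)\neq0$ for every $p$. This leaves (5) unchanged.

Now take $k=p$ in (5). For every $p$ but at most one, column $p$ of $\mathbf U(-\omega_0-\nu)$ is a unit multiple of the basis vector $\mathbf e_p$. The remaining column is orthogonal to these, so it has the same form. Thus $\mathbf U$ is diagonal and unitary almost everywhere, which is (1) once the renumbering is undone. If $\mathbf U$ is continuous, the entries that vanish almost everywhere vanish everywhere. □

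The same proof gives Proposition 2 of [1], which is stated there without proof. Let $\mathcal E(\omega,\nu)\subset[-2\pi,2\pi)$ be sets such that $\{(\omega,\nu,\alpha):\alpha\in\mathcal E(\omega,\nu)\}$ is measurable, and put

$$\rho_p(\omega,\nu)=\int_{\mathcal E(\omega,\nu)}\Big|\Gamma_p^4\Big(\omega,\frac{\nu+\alpha}2,\frac{\nu-\alpha}2\Big)\Big|^2d\alpha.$$

**Proposition 2.** *Assume A1–A4. Suppose that the $\rho_p$ are integrable, and that at most one of them is zero at almost every $(\omega,\nu)$. Then*

$$\int_0^{2\pi}\!\!\int_0^{2\pi}\!\!\int_{\mathcal E(\omega,\nu)}\mathcal I\Big(\omega,\frac{\nu+\alpha}2,\frac{\nu-\alpha}2\Big)\,d\alpha\,d\omega\,d\nu\;\le\;\sum_p\int_0^{2\pi}\!\!\int_0^{2\pi}\rho_p\,d\omega\,d\nu,$$

*with the same cases of equality as in Proposition 1.*

*Proof.* The frequencies $a=-\omega-\nu$ and $b=-\omega$ in (3) do not depend on $\alpha$. Hence the difference of the two sides is the integral in (4) with $\gamma_p$ replaced by $\sqrt{\rho_p}$, and the preceding proof applies. □

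### 4.2. Specific cases

The proof uses only one value of $\omega$, so smaller sets of frequencies suffice. In both cases below, A1–A4 hold and $\omega_0$ is fixed.

#### 4.2.1. Integration along one line

Let $\mathbf U$ be continuous. Suppose that the functions $\gamma_p(\omega_0,\cdot)$ are square integrable, and that at most one of them is zero at almost every $\nu$. Then (3) gives

$$\int_0^{2\pi}\mathcal I\big(\xi(\omega_0,\nu)\big)\,d\nu\le\sum_p\int_0^{2\pi}|\gamma_p(\omega_0,\nu)|^2\,d\nu.$$

Equality is equivalent to (5) for almost every $\nu$. By the argument following (5), it holds if and only if (1) holds at every frequency.

#### 4.2.2. Discrete frequencies

The existence of discrete versions is announced in [1]. Let $\nu_q=2\pi q/L$ for $0\le q<L$, and suppose that for each $q$ at most one of the $\gamma_p(\omega_0,\nu_q)$ is zero. Then (3) gives

$$\sum_q\mathcal I\big(\xi(\omega_0,\nu_q)\big)\le\sum_{p,q}|\gamma_p(\omega_0,\nu_q)|^2.$$

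Equality is equivalent to (5) at every $\nu_q$, and hence to (1), with a common $\mathbf P$, at the $L$ frequencies $-\omega_0-\nu_q$.

If the global impulse response is supported on $L$ consecutive lags, (1) then holds at every frequency. Indeed, each entry of $\mathbf U$ is a power of $e^{-\imath\omega}$ times a polynomial in $e^{-\imath\omega}$ of degree less than $L$. An entry with $L$ distinct zeros in a period is therefore identically zero.

## 5. COMPARISON WITH THE ORIGINAL PROOF

The proof in [1] starts from an expression for $\mathcal I$, the first equality of its Lemma 1, whose derivation is omitted. That expression is the sum over $i=k$ in the proof of our Lemma 1. The case of equality is then settled in [1] in three steps:

1. A second integration and Parseval's equality give $\sum_i\|\widetilde w_{ij}\|^4=1$ for the impulse responses $\widetilde w_{ij}$ of the global system.
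2. Comparison with $\sum_i\|\widetilde w_{ij}\|^2=1$ isolates one row in each column.
3. The row sums show that these rows are distinct.

Keeping the terms with $i\ne k$ makes all three steps unnecessary. Equality becomes the vanishing of the products (5), and one nonzero term of one determinant supplies the whole permutation. Since nothing is averaged after (4), the exceptional source in A5 may also change with frequency.

This comparison is with the proof printed in [1]. Only the abstracts of the sequels [4, 5] were available to the author, so no priority over them is claimed for the variants in Section 4.
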